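# Worst-Case Calibration of the Return-to-Baseline e-process: a log log n Threshold for the Number of Knots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regis and Serra test for a return to baseline by fitting quantile splines to $n$ baseline periods and dividing a discrepancy, computed at $s$ random time points, by a leave-one-out estimate of its typical size. We study the worst case of this calibration over all baseline distributions with a density. We assume independent periods, periodic splines of order $m\ge2$ with $d\ge m+3$ equally spaced knots, at least $(nd)^3$ observations per period, and a calibration margin of at most one. There is a sharp threshold at $d=\log_m\log n$. Below it, and for fixed $s$, the statistic is asymptotically an e-process uniformly over baselines, without smoothness assumptions or density bounds. Above it by any constant factor, and for large fixed $s$, the type I error can be arbitrarily close to one and the worst-case expectation has order $\sqrt s$. This happens even when the true quantile functions at the fitted levels are constant. Both statements follow from finite-sample bounds whose rates differ by a single knot.

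*Key words and phrases.* algorithmic stability, e-process, leave-one-out, lower bound, quantile splines, return-to-baseline.

## 1 Introduction

After a clinical intervention, one often wants to know when a monitored signal has resumed its earlier behaviour. Regis and Serra (2026) formalise this as the return-to-baseline (RtB) problem. They fit quantile splines to $n$ baseline periods of $p$ observations each, and measure the disagreement of each new period with the fit at $s$ random time points. A leave-one-out computation on the baseline then scales this discrepancy. The resulting process $\mathscr M$ is meant to have expectation at most one under the baseline, with no null model to specify.

Their guarantee has two parts. The bound $E\mathscr M_t\le 1+s$ always holds. Under smoothness and density conditions, their Theorem 1 improves it to $1+o(1)$, with a number of knots $d$ that grows polynomially in $np$. They suggest that the bound may be conservative and that the calibration survives misspecification. This raises the question of how good a guarantee is possible without such conditions.

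Leave-one-out estimates are accurate for stable algorithms (Rogers and Wagner, 1978; Kumar et al., 2013; Bayle et al., 2020). They can fail completely for algorithms designed to compute a parity (Kearns and Ron, 1999) or a sum modulo an integer (Bian and Barber, 2023). Nachum et al. (2025) give a lower bound for all empirical risk minimisers, which tends to zero with $n$. For quantile regression, the positive results rest on distributional assumptions, both for splines (Chao et al., 2017; Belloni et al., 2019) and for leave-one-out coverage in high dimensions (Gibbs et al., 2025). None of this settles the RtB question, where the algorithm is a prescribed, low-dimensional convex program and only the distribution is free.

We make two contributions, both for equally spaced knots and densely sampled periods. First, we bound the calibration error for every baseline with a density, allowing arbitrary dependence within a period. For fixed $d$ the bound has order $\sqrt s\,n^{-1/m^{d-m+1}}$, so each additional knot takes an $m$-th root. Second, we show that this deterioration is real. We construct a baseline for which one knot interval computes a modular sum of the training periods, and the following knots amplify it until it controls the discrepancy. Together, the two results locate the limit of distribution-free calibration at $\log_m\log n$ knots.

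Using a modular sum against leave-one-out methods is an idea of Kearns and Ron and of Bian and Barber. What is new here is that ordinary spline quantile regression can be made to compute one. The repeated roots resemble the error bounds that Sturm (2000) obtains for linear matrix inequalities by facial reduction.

Section 2 describes the procedure and states the results. Section 3 constructs the unfavourable baseline, and Section 4 concludes. The main proofs are in Appendices A–C.

## 2 The calibration problem

### 2.1 The data and the spline model

We rescale time so that a period is the circle $[0,d)$, with knots at the integers and observation times $t_j=(j-1)d/p$, $j=1,\dots,p$. Calibration concerns the case without an intervention effect, so $X_1,X_2,\dots$ are i.i.d. vectors in $\mathbb R^p$ with law $P$. The first $n$ form the baseline. Let $\mathcal P$ be the set of all absolutely continuous laws on $\mathbb R^p$.

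We take the spline model to be the $d$-dimensional space $V$ of periodic splines of order $m\ge2$ (degree $m-1$), with B-spline basis $B_1,\dots,B_d$. Fix a finite set of levels $\mathcal T\subset(0,1)$ and let $h_\tau(x)=(\tau-1\{x<0\})x$. For $\tau\in\mathcal T$ and $k\le n$, the fit $\hat f^{(\tau,-k)}$ minimises

$$f\mapsto\sum_{l\le n,\ l\ne k}\ \sum_{j=1}^p h_\tau\big(X_{l,j}-f(t_j)\big)$$

over $V$. Any measurable choice of minimiser based on the training periods is allowed.

The constants $c,C>0$, and those in $O(\cdot)$, may change from line to line. They depend only on $m$, $\mathcal T$ and, in the lower bound, $\varepsilon$. We use three standard facts.

**(F1)** The $B_i$ sum to one and each has integral one. The function $B_i$ is positive on $(i-m,i)$ and zero elsewhere. On the knot interval $[i-1,i)$, the functions $B_i,\dots,B_{i+m-1}$ form a basis of the polynomials of degree less than $m$, and $B_i(t)=(i-t)^{m-1}/(m-1)!$. In particular, on each knot interval the supremum norm, the $L^2$ norm and the norm of the $m$ active coefficients are equivalent (Schumaker, 2007).

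**(F2)** If $g$ is a polynomial of degree less than $m$, $I$ is a unit interval and $E\subseteq I$ has measure $|E|>0$, then $\sup_I|g|\le C|E|^{1-m}\sup_E|g|$. This is Remez's inequality (Borwein and Erdélyi, 1995).

**(F3)** Let $Y_1,\dots,Y_N$ be independent, let $|b_j|\le1$, and let $\mathcal H$ be a class of sets of VC dimension $v$. Symmetrisation and chaining (van der Vaart and Wellner, 1996) give

$$E\sup_{H\in\mathcal H}\Big|\sum_j b_j\big(1\{Y_j\in H\}-P(Y_j\in H)\big)\Big|\le C\sqrt{vN}.$$

### 2.2 The empirically calibrated process

For $x\in\mathbb R^p$ and $S\subseteq\{1,\dots,p\}$ with $|S|=s$, define

$$F^{(-k)}(x,S)=\max_{\tau\in\mathcal T}\Big|\#\{j\in S:x_j>\hat f^{(\tau,-k)}(t_j)\}-(1-\tau)s\Big|,\qquad F(S)=\frac1n\sum_{k=1}^nF^{(-k)}(X_k,S).$$

Let $Z$ be a uniformly chosen set of size $s$, independent of the data, and let $\bar F=E_ZF(Z)$. The process of Regis and Serra is

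$$\mathscr M_t=\frac1{nD}\sum_{k=1}^n\ \min_{1\le i\le t}F^{(-k)}(X_{n+i},Z).$$

Given a margin $\delta>0$, the norming constant $D$ is the smallest value of $F(S)$ above $\bar F+\delta$, raised to $1$ if necessary. If no such value exists, we use the largest value instead. Exchanging one element of $S$ changes $F(S)$ by at most one, so

$$\max(1,\bar F)\le D\le\bar F+\delta+1. \tag{1}$$

Our results hold for every function $D$ of the baseline that satisfies (1). Since $\mathscr M$ is non-increasing, the type I error at threshold $1/\alpha$ is $P(\mathscr M_1>1/\alpha)$.

### 2.3 Worst-case accuracy of the calibration

Both bounds are governed by

$$\Xi(n,d)=\frac1d\sum_{r=1}^{d-m+1}n^{-1/m^{r}}\le1 .$$

**Theorem 1.** *Let $n\ge3$, $d\ge m+1$, $p\ge dn^{1/m}$ and $1\le s\le p/2$. For every $P\in\mathcal P$, $\delta>0$ and $t\in\mathbb N$,*

$$E_P\mathscr M_t\le1+C\sqrt s\;\Xi(n,d).$$

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $d\ge m+3$ and $p\ge(nd)^3$. Then there is $P\in\mathcal P$ such that, for all $1\le s\le p$ and $0<\delta\le\sqrt s$,*

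$$P\Big(\mathscr M_1\ge c\min\big\{\sqrt s\;\Xi(n,d-1),\ n^{1/9}\big\}-1\Big)\ge1-\varepsilon .$$

*The quantile functions of $P$ at all levels in $\mathcal T$ are constant. Its support is a cube, on which its density is bounded away from $0$ and $\infty$ by constants that depend on $n,d,p$.*

The proofs are in Appendices A and C. The two theorems give the following threshold.

**Corollary 1.** *Fix $\alpha\in(0,1)$ and $\delta\in(0,1]$. Let $n\to\infty$, with $d=d_n\ge m+3$, $p=p_n\ge(nd)^3$ and $s\le p/2$. Suprema are over $P\in\mathcal P$.*

*(a) If $s$ is fixed and $\limsup d/\log_m\log n\le1$, then $\limsup_n\sup_PE_P\mathscr M_1\le1$.*

*(b) If $\liminf d/\log_m\log n>1$, then for every $\varepsilon>0$ and every sufficiently large fixed $s$,*
$$\liminf_n\ \sup_PP(\mathscr M_1>1/\alpha)\ge1-\varepsilon .$$
*Moreover, $\sup_PE_P\mathscr M_1$ eventually lies between two constant multiples of $\sqrt s$.*

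*(c) Let $d$ be fixed, $s=s_n$ and $\Lambda=m^{d-m}/2$. If $n/s^{m\Lambda}\to\infty$, the conclusion of (a) holds. If $n/s^{\Lambda}\to0$, then $\sup_PP(\mathscr M_1>1/\alpha)\to1$.*

*Proof.* Put $d^*=\log_m\log n$, so that $n^{-1/m^r}=\exp(-m^{d^*-r})$. Then $\Xi(n,d)$ is at most $\exp(-m^{d^*-d})$, and also at most $(C+(d-d^*)_+)/d$. Using the first bound when $d\le d^*/2$ and the second otherwise gives (a).

The terms with $r\ge d^*$ are at least $1/e$. In (b), $\Xi(n,d-1)$ is therefore bounded away from zero, and both theorems apply. For (c), note that $\Xi(n,d)$ has the order of its last term when $d$ is fixed. ∎

### 2.4 Discussion of the bounds

For $s\le n^{2/9}$, the rates in the two theorems differ only in that $d$ is replaced by $d-1$. By Corollary 1(c), the number of baseline periods needed is a power of $s$ whose exponent is exponential in $d$. For cubic splines with twelve knots, the exponent is at least $4^8/2=32768$.

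Under the conditions of Theorem 1, the safe scaling factor $1+s$ of Regis and Serra can be reduced to $C\sqrt s$. Corollary 1(b) shows that no factor of smaller order works in general.

Theorem 2 also limits how their Theorem 1 can be read. That result states $E\mathscr M_t\le1+s\min(1,\omega)$, where

$$\omega=K_1\Big(1+\frac{3s}\delta\Big)|\mathcal T|\frac{d^{1+2\beta}}{np}+K_2\frac{s^2}{\delta d^\beta}+2e^{-2n\delta^2/(9s^2)}$$

and $K_1,K_2$ depend only on the smoothness $\beta$ and the radius of the Hölder class. Take $\delta=1$, $d=n$, $p=\lceil n^{6+2\beta}\rceil$ and a large fixed $s$. Then $\omega\to0$. Our baseline has constant quantile functions and a density bounded away from $0$ and $\infty$, yet $E\mathscr M_1\ge c\sqrt s$. So the constants cannot depend on the smoothness class alone. There is no contradiction if density bounds near the quantiles are fixed in advance and the constants may depend on them.

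These are worst-case statements. The baseline depends on $n$ and is extremely heteroskedastic, and we have not optimised $c$ or $n_0$. The lower bound concerns a false rejection in the first monitored period, and does not assert a long detection delay or a failure on typical clinical data.

## 3 A baseline that defeats the calibration

### 3.1 Amplification at the knots

We first describe the mechanism informally. Let $w(t)$ be the proportion of training observations below the fit at time $t$, minus $\tau$. The first-order conditions say that $w$ is orthogonal to every $B_i$. Suppose that earlier intervals leave an imbalance of size $\lambda^m$ in the condition for $B_i$, and that $w$ can react only on $[i-\lambda,i)$. Since $B_i$ has size $\lambda^{m-1}$ there, $w$ must be of order one on this window. But $B_{i+1}$ is of order one on the same window, so its condition inherits an imbalance of size $\lambda$.

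To make this precise, consider the B-splines $B_1,\dots,B_{J+m-1}$ on $[0,J)$. A *stage* consists of a block $[a,b)\subseteq[1,J)$ with integer ends, a window $E$ and a width $\lambda\in(0,1]$, of one of two kinds:

- a *narrow* stage has $b=a+1$ and $E=[b-\lambda,b)$;
- a *wide* stage has $E=[a,b)$ and $\lambda=1$.

Its index set is $I=\{a+1,\dots,b\}$ if $b<J$, and $I=\{a+1,\dots,J+m-1\}$ if $b=J$. We also put $E_0=[0,1/2)$ and $\lambda_0=1/n$.

**Lemma 1.** *Let $J\ge4$ and let $n$ be large enough in terms of $m$. There is a partition of $[1,J)$ into consecutive stages $(E_r,\lambda_r,I_r)$, $r=1,\dots,R$, with block lengths at most $C$, and a function $w$ supported on $E_0\cup\dots\cup E_R$, such that:*

*(a) $\int wB_i=0$ for all $i$.*

*(b) On $E_0$, $w$ is a polynomial of degree less than $m$ with $|w|\le C/n$. On $E_r$, $r\ge1$, we have $|w|\le C$ and $w=w_r$ for some $w_r\in\operatorname{span}\{B_i:i\in I_r\}$.*

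*(c) $\lambda_{r'}\le C\lambda_r^m$ for $0\le r'<r\le R$, and $\lambda_R^m\ge cn^{-1/4}$.*

*(d) $\int_1^J|w|\ge c\sum_{r=1}^R\lambda_r$ and $\sum_{r=1}^R\lambda_r\ge c\sum_{r=1}^{J-1}n^{-1/m^r}$.*

The proof is in Appendix B.

### 3.2 The distribution

**Cells.** Let $\ell=\lceil\sqrt{\log n}\rceil$. If $d<2\ell$, the whole circle is one cell. Otherwise we split it at knots into cells with lengths in $[\ell,2\ell)$. In each cell we use a local coordinate in $[0,J+m-1)$, apply Lemma 1 on $[0,J)$, and set $w=0$ on the remainder. Every B-spline meets the part $[0,J)$ of exactly one cell, so $w$ is orthogonal to $V$.

In each cell put $E_*=[J-1,J-1/2)$. In formulas on the whole circle, $E_0$ and $E_*$ denote the unions over cells.

**Parameters.** Fix $\tau\in\mathcal T$, and let $3\gamma$ be the smallest gap in $\mathcal T\cup\{0,1\}$. Let $Q\ge4/\varepsilon$ be odd, and identify $\mathbb Z_Q$ with the integers in $(-Q/2,Q/2)$. Put $\kappa=\gamma/(2Q)$. Multiply $w$ by a small constant so that $|w|\le\kappa$ everywhere and $|w|\le\kappa/(2Qn)$ on $E_0$. Then

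$$A:=\frac1{2d}\int_{E_0^c}|w|\ \ge\ c\,\Xi(n,d-1)\ \ge\ cn^{-1/2}. \tag{2}$$

For one cell this is Lemma 1(d). For several cells, each is much longer than $\log_m\log n$, and Lemma 1(d) gives $A\ge c$.

Let $\chi$ be the piecewise linear function whose value at $\kappa N/(n-1)$ is the residue of $-N$ in $\mathbb Z_Q$, for each $N\in\mathbb Z$. It satisfies $\chi(0)=0$ and $|\chi|\le Q/2$, and has Lipschitz constant at most $Qn/\kappa$. With $\sigma_r=n^{-3(r+1)}$, define

$$\sigma(t)=\sigma_0B_1(t)\ \text{ on }E_0,\qquad\sigma(t)=\sigma_r\ \text{ on }E_r\ (r\ge1),\qquad\sigma(t)=1\ \text{ elsewhere}.$$

**The law of a period.** Each period has a hidden type $(\xi,\eta)$, uniform on $\mathbb Z_Q\times\{-1,1\}$. Put

$$\psi_{\xi,\eta}(t,u)=\kappa\xi\big(1_{E_*}(t)-1_{E_0}(t)\big)+\begin{cases}\chi(u)\,w(t),&t\in E_0,\\[2pt] \dfrac\eta2\big(|w(t)|-|u-\xi w(t)|\big)_+,&t\notin E_0.\end{cases} \tag{3}$$

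This function is bounded by $\gamma/2$ and is $\tfrac12$-Lipschitz in $u$. For $y\in[-\tau,1-\tau]$ define

$$G_{\xi,\eta}(t,y)=\begin{cases}\tau+y/\sigma(t)+\psi_{\xi,\eta}\big(t,y/\sigma(t)\big),&|y|\le\gamma\sigma(t),\\ \tau+y,&|y|\ge2\gamma,\end{cases}$$

and interpolate linearly on the two remaining intervals. This is a strictly increasing, piecewise linear distribution function. Given the type, the coordinates of the period are independent, with distribution functions $G_{\xi,\eta}(t_j,\cdot)$.

This defines $P$, and its density is as claimed in Theorem 2. The average of $\psi_{\xi,\eta}(t,0)$ over types is zero. Hence the quantile function at each level $\tau'\in\mathcal T$ is the constant $\tau'-\tau$.

The terms of (3) have separate roles. On $E_0$, the fit reads the average of the training values of $\xi$, and $\chi$ converts it into a residue. The stages amplify that residue. The last term produces a discrepancy exactly when the residue equals the $\xi$ of the period being scored. The shift on $E_*$ cancels the direct contribution of $E_0$ to the discrepancy.

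## 4 Conclusions

For equally spaced knots and densely sampled periods, the leave-one-out calibration of Regis and Serra is asymptotically distribution-free up to $(1+o(1))\log_m\log n$ knots. For large $s$ and a small margin, it fails once this number is exceeded by a constant factor. Smoothness of the quantile functions at the fitted levels plays no role on either side.

The obstruction belongs to this calibration rather than to the RtB problem. One can fit on part of the baseline and divide a new discrepancy by the average of itself and the held-out discrepancies. This gives an exact e-value by exchangeability, and such e-values can be averaged over splits (Vovk, 2020).

Two questions remain open. One is the exact exponent between $\Lambda$ and $m\Lambda$ in Corollary 1(c). The other is the threshold when each knot interval contains only a few observations.

## Appendix A. Proof of Theorem 1

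**First-order conditions.** Let $\nu$ put mass $d/p$ at each $t_j$, so that a knot interval has mass at most $2$. We regard $X_l$ as a function of $t_j$, and abbreviate $\Xi=\Xi(n,d)$.

By absolute continuity, almost surely no spline passes through more than $m$ observations in one knot interval. For a set $T$ of periods, consider $\sum_{l\in T}\int h_\tau(X_l-f)\,d\nu$ as a function of the coefficients of $f$. The $i$-th coordinate of any subgradient is then within $m^2d/p$ of

$$\sum_{l\in T}\int\big(1\{X_l\le f\}-\tau\big)B_i\,d\nu. \tag{4}$$

In particular, (4) is $O(d/p)$ at a minimiser.

**A deterministic stability bound.**

**Lemma 2.** *Let $p\ge dn^{1/m}$ and $\Delta\in V$. Let $z_l$, $l\in T$, be $\{0,1\}$-valued functions that vanish where $\Delta$ does, and put $w=\operatorname{sign}(\Delta)\,|T|^{-1}\sum_lz_l$. If $|\int wB_i\,d\nu|\le C/n$ for all $i$, then*

$$\frac1{|T|}\sum_{l\in T}\Big(\frac1d\int z_l\,d\nu\Big)^2\le C\,\Xi^2 .$$

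*Proof.* For a union $U$ of knot intervals $I$, let

$$W(U)=\sum_{I\subseteq U}\Big\{\frac1{|T|}\sum_l\Big(\int_Iz_l\,d\nu\Big)^m\Big\}^{1/m}.$$

Then $\int_U|w|\,d\nu\le W(U)$. By Minkowski's inequality and $m\ge2$, it suffices to show that $W([0,d))\le Cd\,\Xi$.

Start from $U_0=\emptyset$. Given $U_{r-1}$, stop if $\Delta$ vanishes outside it. Otherwise, delete from $\Delta$ the B-splines that vanish outside $U_{r-1}$, divide by the largest absolute remaining coefficient, and call the result $g$. Obtain $U_r$ by adding the support of a B-spline that carries this coefficient. The first step adds $m$ intervals and each later step adds between $1$ and $m$. So there are at most $J=d-m+1$ steps.

We have $|g|\le1$, and $g$ is a positive multiple of $\Delta$ outside $U_{r-1}$. For each new interval $I$,

$$\int_I|w||g|\,d\nu\le\int_{U_{r-1}^c}wg\,d\nu\le Cd/n+W(U_{r-1}).$$

The left side is also at most $2$. It is therefore at most $Ca_{r-1}$, where $a_r=\min\{1,\ d/n+W(U_r)\}$.

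By (F1), $\sup_I|g|\ge c$. By (F2), the set $\{t\in I:|g(t)|\le y\}$ has length at most $Cy^{1/(m-1)}$, and it consists of at most $m$ intervals. Thus, for every $y>0$,

$$\int_Iz_l\,d\nu\le Cy^{1/(m-1)}+Cd/p+y^{-1}\int_Iz_l|g|\,d\nu.$$

Optimising over $y$ gives the bound $C(\int_Iz_l|g|\,d\nu)^{1/m}+Cd/p$. Take the $L^m$ norm over $l$ and use $d/p\le n^{-1/m}\le a_{r-1}^{1/m}$ to get

$$W(U_r)\le W(U_{r-1})+Ca_{r-1}^{1/m}.$$

Hence $a_r\le Ca_{r-1}^{1/m}$. Since $\sum_rm^{-r}<\infty$, iteration gives $a_r\le Ca_0^{1/m^r}$ with a constant independent of $r$. So

$$W([0,d))\le C\sum_{r=1}^Ja_0^{1/m^r}.$$

The terms are non-decreasing, so those with $r>J/2$ make up at least half of the sum. For these $r$ we have $d^{1/m^r}\le C$. Since $a_0\le d/n$, the lemma follows. ∎

**Stability on a new period.** Fix $k\ne k'$ and a level $\tau$. Let $f=\hat f^{(\tau,-k)}$, and let $f'$ be a fit on $T=\{1,\dots,n\}\setminus\{k,k'\}$. Put

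$$\rho(x)=\frac1p\sum_j\big|1\{x_j\le f(t_j)\}-1\{x_j\le f'(t_j)\}\big|.$$

Period $k'$ contributes $O(1)$ to (4). Subtracting the first-order conditions of the two fits therefore verifies the hypothesis of Lemma 2, with $\Delta=f-f'$ and $z_l=|1\{X_l\le f\}-1\{X_l\le f'\}|$. So the average of $\rho(X_l)^2$ over $T$ is at most $C\Xi^2$.

Now $\rho(x)^2$ is an average, over pairs $(j,j')$, of indicators that $(x_j,x_{j'})$ lies in a rectangle. Apply (F3) to the class of rectangles for each pair. As $X_k$ is independent of $f$ and $f'$,

$$E\rho(X_k)^2\le C\Xi^2+Cn^{-1/2}\le C\Xi^2. \tag{5}$$

The last step uses $\Xi\ge cn^{-1/4}$, which holds for $d\ge m+1$.

**The leave-one-out error.** We use the covariance argument for stable losses (cf. Kumar et al., 2013; Bayle et al., 2020). Let $q_k(x)=E_ZF^{(-k)}(x,Z)$ and $H_k=q_k(X_k)-\int q_k\,dP$. Define $H_k'$ and $H_{k'}'$ in the same way, using the fits on $T$.

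Both $H_k$ and $H_k'$ have mean zero given all periods other than $k$, and $H'_{k'}$ does not depend on $X_k$. The same holds with $k$ and $k'$ exchanged. Hence

$$EH_kH_{k'}=E(H_k-H_k')(H_{k'}-H_{k'}').$$

Replacing the fits changes $q_k(x)$ by at most $s$ times the sum of $\rho(x)$ over the levels. By (5) and the Cauchy–Schwarz inequality, $EH_kH_{k'}\le Cs^2\Xi^2$. With $\bar q=n^{-1}\sum_k\int q_k\,dP$, we obtain

$$E(\bar F-\bar q)^2\le s^2/n+Cs^2\Xi^2\le Cs^2\Xi^2. \tag{6}$$

**Completing the bound.** Given the data, each count $N$ in $F^{(-k)}(X_k,Z)$ is hypergeometric, with mean $\pi s$, say. If $|\pi-(1-\tau)|\ge\min(\tau,1-\tau)/2$, then $E_Z|N-(1-\tau)s|\ge cs$.

Otherwise $Y=N-\pi s$ has variance at least $cs$, because $s\le p/2$. Its fourth moment is at most $Cs^2$ (Hoeffding, 1963). Hölder's inequality gives $E_Z|Y|\ge c\sqrt s$, and $E_Z|N-(1-\tau)s|\ge E_Z|Y|/2$.

In both cases $\bar F\ge c\sqrt s$. By (1) and (6),

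$$E\mathscr M_t\le E\mathscr M_1=E\frac{\bar q}D\le1+\frac{E|\bar q-\bar F|}{c\sqrt s}\le1+C\sqrt s\,\Xi.\qquad∎$$

## Appendix B. Proof of Lemma 1

**One stage.** Write $\|g\|_E=\sup_E|g|$. For a stage of bounded length and $g=\sum_{i\in I}\theta_iB_i$, facts (F1) and (F2) give

$$\sum_{i\in I}|\theta_i|\le C\lambda^{1-m}\|g\|_E,\qquad\int_Eg^2\ge c\lambda\|g\|_E^2,\qquad|E|\le C\lambda. \tag{7}$$

We build $w$ from left to right. The *load* at a knot $a$ is the vector $x\in\mathbb R^{m-1}$ with $x_i=\int_0^awB_{a+i}$, and $|x|$ is its maximum norm.

Consider a stage on $[a,b)$. By (7), there is a unique $g\in\operatorname{span}\{B_i:i\in I\}$ such that extending $w$ by $g1_E$ makes $\int_0^bwB_i=0$ for all $i\in I$. We always extend $w$ in this way. Both $g$ and the next load $x'$ are linear in $x$.

Put $\mu=\int_E|g|$. Since $\int_Eg^2\le|x|\sum|\theta_i|$, (7) yields

$$\|g\|_E\le C|x|\lambda^{-m},\qquad\mu\le C|x|\lambda^{1-m},\qquad|x'|\le|x|+\mu. \tag{8}$$

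In a narrow stage, $B_b\le\lambda^{m-1}$ on $E$, so

$$\mu\ge|x_1|\lambda^{1-m}. \tag{9}$$

Choose $c_1\in(0,1/4]$ with $B_{b+1}\ge4c_1$ on $[b-1/2,b]$. In a narrow stage with $b<J$ and $\lambda\le1/2$, the function $g$ is a multiple of $B_b$ and has one sign. Thus

$$|x_1'|\ge4c_1\mu-|x|. \tag{10}$$

**The start.** By (F1), there is a polynomial $w$ on $E_0$ of degree less than $m$ with $\int wB_2=1/n$ and $\int wB_i=0$ for the other $i\le m$. It satisfies $|w|\le C/n$, and the load at knot $1$ is $(1/n,0,\dots,0)$. With this start, (a) holds for any choice of stages.

**The growth phase.** While $|x|\le c_1^{2m}$, use narrow stages of width $\lambda=|x|^{1/m}$. We claim that $|x_1|\ge c_1|x|$ throughout this phase.

If the claim holds before a stage, then (8) and (9) give $\|g\|_E\le C$ and $c_1\lambda\le\mu\le C\lambda$. Also $|x|=\lambda^m\le c_1^2\lambda\le c_1\mu$. Unless the stage is the last, (8) and (10) give

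$$3c_1\mu\le|x_1'|\le|x'|\le2\mu,$$

which proves the claim. It also shows that the widths increase and that $\lambda_{r+1}^m\ge c\lambda_r$. Since $\lambda_1^m=1/n$, we get $\lambda_r\ge cn^{-1/m^r}$ uniformly in $r$.

If this phase reaches $J$, then $R=J-1\ge3$ and $\lambda_R^m\ge cn^{-1/m^2}\ge cn^{-1/4}$, so the lemma holds. Otherwise it ends at a knot $a<J$ with $c\le|x|\le C$. We then keep the load of order one by means of two moves.

**Damping.** Use a wide stage of length $K\ge m$. The Gram matrix of its B-splines on the block is banded. By (F1), its spectrum lies in an interval $[c,C]$ independent of $K$. The entries of its inverse therefore decay exponentially away from the diagonal (Demko et al., 1984).

The load $x$ enters only the first $m-1$ equations, and $x'$ depends only on the last $m-1$ coefficients. So $|x'|\le Ce^{-cK}|x|$. Fix $K=K(m)$ such that $|x'|\le|x|$.

The map $x\mapsto x'$ is also injective. Indeed, if $x\ne0$ then $g\ne0$. Let $i$ be the largest index with $\theta_i\ne0$. Then

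$$\int_0^bwB_{i+m-1}=\theta_i\int_{i-1}^iB_iB_{i+m-1}\ne0.$$

This forces $i+m-1>b$, and so $x'\ne0$. Hence $c|x|\le|x'|\le|x|$.

**Boosting.** Let $\Phi$ be the load map of a wide stage of length one. If $x_1=0$, then $\Phi x=(x_2,\dots,x_{m-1},0)$. So the first coordinates of $x,\Phi x,\dots,\Phi^{m-2}x$ all vanish only when $x=0$. By equivalence of norms, $|(\Phi^jx)_1|\ge c|x|$ for some $j\le m-2$.

Use $j$ such stages, followed by a narrow stage of width $\lambda_*$. By (8)–(10), a small enough constant $\lambda_*=\lambda_*(m)$ gives $|x|\le|x'|\le C|x|$. The intermediate loads also have order $|x|$, because every stage map involved has bounded norm.

**Completing the construction.** While $J-a>K$, damp if $|x|>1$ and boost otherwise. Then finish with one wide stage. In this phase all loads at the start of a stage lie in $[c,C]$ and all widths are at least $\lambda_*$. Together with (8), this gives (b) and (c).

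The load at $a$ is at most the integral of $|w|$ over the preceding $m-1$ intervals. So $\int|w|$ is at least a constant times the number of stages in this phase. That number is at least $1/K$ times the number of intervals they cover. Adding the growth phase, and noting that $\int_0^1|w|\le C\int_1^2|w|$, gives (d). ∎

## Appendix C. Proof of Theorem 2

We use the law $P$ of Section 3.2. Write $(\xi_l,\eta_l)$ for the type of period $l$, and $G_l,\psi_l$ for the corresponding functions. Put $\zeta=n^{-4/3}d^{-1/2}$, and take $n$ large throughout.

**A good event.** We work on the event that:

(i) each type has relative frequency within $n^{-3/8}$ of $1/(2Q)$ in the baseline;

(ii) $\Sigma:=\sum_{l\le n}\xi_l\not\equiv0\pmod Q$;

(iii) for all $l\le n+1$, $i\le d$ and $f\in V$,
$$\Big|\int\big(1\{X_l\le f\}-G_l(t,f(t))\big)B_i\,d\nu\Big|\le\zeta.$$

Condition (i) fails with probability $O(n^{-1/4})$, and (ii) fails with probability $1/Q\le\varepsilon/4$.

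For (iii), condition on the types and fix $l$ and $i$. On the support of $B_i$, the subgraphs of splines have VC dimension at most $C$. By (F3), the supremum over $f$ has mean at most $C\sqrt{d/p}\le\zeta/2$. By the bounded differences inequality, it exceeds $\zeta$ with probability at most $e^{-c\zeta^2p/d}\le e^{-cn^{1/3}d}$. A union bound shows that the good event has probability at least $1-\varepsilon/2$.

**Localising the fit at level $\tau$.** Fix $k$ and put

$$v_k=\frac\kappa{n-1}\sum_{l\le n,\ l\ne k}\xi_l=O(n^{-3/8}),\qquad\chi_k=\chi(v_k)\equiv\xi_k-\Sigma\pmod Q.$$

For $f=\sum\theta_iB_i$, define in each cell

$$v=\theta_1/\sigma_0,\qquad g_r=\sigma_r^{-1}\sum_{i\in I_r}\theta_iB_i,\qquad e_0=|v-v_k|,\qquad e_r=\|g_r-\chi_kw_r\|_{E_r}.$$

Let $\mathcal K$ be the compact convex set on which $e_r\le\kappa$ for all $r\ge0$ and all cells.

On $\mathcal K$, (7) and Lemma 1(c) show that the coefficients of stage $r$ are $O(n\sigma_r)$. The B-splines of earlier stages and of other cells vanish on $E_r$. Hence $u=f/\sigma$ equals $v$ on $E_0$, $g_r$ on $E_r$, and $0$ elsewhere, each up to $O(n^{-2})$. In particular $|u|\le\gamma$, so $G_l(t,f(t))=\tau+u+\psi_l(t,u)$.

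This function of $t$ has total variation $O(1)$ on each knot interval. Indeed, $u$ and $w$ are bounded and piecewise rational, with boundedly many pieces of bounded degree. On $E_0$, the Lipschitz constant of $\chi$ is offset by $w=O(1/n)$. When integrating this function against $B_i$, we may therefore replace $\nu$ by Lebesgue measure, at a cost of $O(d/p)=O(\zeta)$.

Let $\bar\psi$ be the average of $\psi_l$ over the training periods, and put $\phi=u+\bar\psi(t,u)$. Divide the criterion preceding (4) by $n-1$. By (4) and (iii), every subgradient $\Gamma$ at a point of $\mathcal K$ satisfies

$$\Gamma_i=\int\phi B_i+O(\zeta)=\int(\phi-\chi_kw)B_i+O(\zeta). \tag{11}$$

By (3) and (i),

$$\phi-\chi_kw=\begin{cases}v-v_k+(\chi(v)-\chi_k)w+O(n^{-2})&\text{on }E_0,\\ g_r-\chi_kw_r+O(n^{-3/8})&\text{on }E_r,\ r\ge1,\\ O(n^{-3/8})&\text{on }E_*\setminus E_R,\\ O(n^{-2})&\text{elsewhere.}\end{cases} \tag{12}$$

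**Solving stage by stage.** Let $f$ be any minimiser over $\mathcal K$, with coefficients $\theta$. It has a subgradient with $\langle\Gamma,\theta-\theta'\rangle\le0$ for all $\theta'\in\mathcal K$. We work in one cell.

First change only $v$, to $v_k$. This gives $(v-v_k)\Gamma_1\le0$. Since $\int_{E_0}wB_1=0$, (11) and (12) yield $\Gamma_1=(v-v_k)\int_{E_0}B_1+O(n^{-4/3})$. So $e_0=O(n^{-4/3})$. By the Lipschitz bound, $\phi-\chi_kw=O(n^{-4/3})$ on $E_0$.

Next change only $g_r$, to $\chi_kw_r$. With $h=g_r-\chi_kw_r=\sum_{i\in I_r}h_iB_i$, this gives $\sum h_i\Gamma_i\le0$. By (7), each of $\sum|h_i|$, $\sup|h|$ and $\int|h|$ is at most $C\lambda_r^{1-m}e_r$. The function $h$ vanishes on later windows and on the windows and sets $E_*$ of other cells. It also vanishes on the $E_*$ of its own cell unless $r=R$. Thus (7), (11) and (12) give

$$c\lambda_re_r^2\le Cn^{-3/8}\lambda_re_r+C\lambda_r^{1-m}e_r\Big[n^{-4/3}+\sum_{1\le r'<r}\lambda_{r'}\big(e_{r'}+n^{-3/8}\big)+n^{-3/8}1\{r=R\}\Big].$$

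By Lemma 1(c), $\lambda_r^{-m}\le Cn$, $\lambda_{r'}\lambda_r^{-m}\le C$ and $\lambda_R^{-m}\le Cn^{1/4}$. Therefore

$$e_r\le C\Big(rn^{-1/8}+\sum_{1\le r'<r}e_{r'}\Big).$$

Induction gives $e_r\le C^rn^{-1/8}$. Since $R\le2\ell=O(\sqrt{\log n})$,

$$e_r\le n^{-1/9}<\kappa\qquad\text{for all }r. \tag{13}$$

So every minimiser over $\mathcal K$ is interior, and is a global minimiser by convexity. The set of global minimisers is convex, meets $\mathcal K$ and avoids its boundary. It therefore lies inside $\mathcal K$. Hence (13) holds for $\hat f^{(\tau,-k)}$, for every $k$ and every choice of minimiser.

**The other levels.** For $\tau'\ne\tau$, write $f=\tau'-\tau+h$ with $h=\sum h_iB_i$, and minimise over $\max|h_i|\le\gamma$. On this set $G_l(t,f(t))=\tau'+h(t)$ for every type, so $\Gamma_i=\int hB_i+O(\zeta)$. Comparing a minimiser with $h=0$ gives

$$c\sum h_i^2\le\int h^2\le C\zeta\sum|h_i|.$$

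Thus $(\sum h_i^2)^{1/2}\le C\zeta\sqrt d=Cn^{-4/3}$. The minimiser is interior, and as before the bound holds for every global minimiser.

**The discrepancies.** Let $\pi_{kl}(\tau')$ be the proportion of the coordinates of $X_l$ at or below $\hat f^{(\tau',-k)}$. Summing (iii) over $i$ gives

$$\pi_{kl}(\tau')=\frac1d\int G_l\big(t,\hat f^{(\tau',-k)}(t)\big)\,dt+O(\zeta).$$

For $\tau'\ne\tau$ this equals $\tau'+O(n^{-4/3})$.

At level $\tau$, zero is a subgradient, so summing (11) gives $d^{-1}\int\phi=O(\zeta)$. Hence

$$\pi_{kl}(\tau)-\tau=\frac1d\int(\psi_l-\bar\psi)(t,u(t))\,dt+O(\zeta).$$

In (3), the first term integrates to zero, and the term $\chi(u)w$ is common to all types. The remaining term vanishes outside the windows $E_r$, $r\ge1$. On these windows, its training average is $O(n^{-3/8})$. By (13), its value for period $l$ is

$$\frac{\eta_l}2|w|\big(1-|\chi_k-\xi_l|\big)_++O(n^{-1/9})=\frac{\eta_l}2|w|\,1\{\xi_l=\chi_k\}+O(n^{-1/9}).$$

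By Lemma 1(d), these windows have total length at most $CdA$. Using (2) to absorb the smaller errors,

$$a_{kl}:=\max_{\tau'\in\mathcal T}|\pi_{kl}(\tau')-\tau'|=A\big(1\{\xi_l=\chi_k\}+O(n^{-1/9})\big). \tag{14}$$

A hypergeometric count has variance at most $s/4$, so

$$E_Z\big|F^{(-k)}(X_l,Z)-sa_{kl}\big|\le|\mathcal T|\sqrt s. \tag{15}$$

**Completing the bound.** By (ii), $\chi_k\ne\xi_k$ for every $k$. So (14) and (15) give $\bar F\le C(\sqrt s+sAn^{-1/9})$. By (1) and $\delta\le\sqrt s$, the same bound holds for $D$.

For the new period, $\xi_{n+1}=\chi_k$ whenever $\xi_k\equiv\xi_{n+1}+\Sigma$. By (i), this holds for at least $n/(2Q)$ indices $k$, so $n^{-1}\sum_ka_{k,n+1}\ge A/(4Q)$. By (15) and Markov's inequality, with probability at least $1-\varepsilon/2$ over $Z$,

$$\mathscr M_1\ge\frac{sA/(4Q)-C\sqrt s}{C(\sqrt s+sAn^{-1/9})}\ge c\min\{\sqrt sA,\ n^{1/9}\}-C.$$

Since $\mathscr M_1\ge0$, we may replace the last $C$ by $1$ after decreasing $c$. Now (2) proves the theorem. ∎

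**Remark.** The comparison in Section 2.4 does not depend on our convention for the case where no $F(S)$ exceeds $\bar F+\delta$. Let $S$ consist of $s$ fixed times in $E_0$. Given its type and the other periods, the count for period $k$ is a sum of independent indicators. On the good event, their means are $1-\tau+\kappa\xi_k+o(1)$. Markov's inequality gives $F(S)\ge cs-C\sqrt s$, outside a further event of probability $\varepsilon$. For large fixed $s$ and large $n$, this exceeds $\bar F+\delta=O(\sqrt s)$, so the original rule for $D$ applies.
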